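\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}

\title{Stable Zeno Minimizers in the Optimal Control\\ of Elastic Hybrid Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A hybrid trajectory is Zeno if it is reset infinitely often in finite time. Conservation of volume tends to make such trajectories rare, which suggests that generic optimal control problems with elastic impacts are free of them. We show that this expectation fails for minimizers.

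We consider control-affine systems with one wall and a quadratic control cost. The impact cost, and the deviation of the reset from mirror reflection, are of order $v^\alpha$ in the impact speed $v$. A scalar $\sigma$ is attached to each extremal that slides along the wall under a positive load, with normal actuation and a controllable linearization. If $1<\alpha<3$ and $\sigma>0$, then on short horizons there is an open set of such systems, costs and end-points for which minimizers exist and every minimizer is Zeno. The impacts accumulate at an explicit polynomial rate, normal co-states are unbounded, and the infimum over trajectories with finitely many impacts is not attained. The sign and the upper bound on $\alpha$ are sharp: for $1<\alpha<3$ and $\sigma<0$ sliding is not optimal, and for $\alpha\ge3$ no minimizer lands on, or takes off from, such an extremal. For the elastic bouncing ball with a penalty on squared impulses, every minimizer between two given airborne states is Zeno once the horizon is long enough.
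\end{abstract}

\section{Introduction}

The hybrid maximum principle describes an optimal path as a finite chain of Hamiltonian arcs joined by a jump condition. It can only find the optimum if the optimum has finitely many jumps. It is therefore important to know whether Zeno paths, which jump infinitely often in finite time, may be disregarded in a typical problem.

We study this question for the minimization of
\begin{equation}\label{eq:cost}
J=\int_{t_0}^{t_1}\Big(\ell(t,w)+\frac12|u|^2\Big)dt+\sum_{\text{impacts}}v^\alpha\kappa ,
\end{equation}
where the state $w$ follows a control-affine system and rebounds from a wall, and $v$ is the speed of an impact.

Clark, Oprea and Graven \cite{COG} showed that the jump condition is symplectic. They combined this with a theorem of Clark and Bloch \cite{CB}, by which compact volume-preserving hybrid systems with the boundary identity property have almost no Zeno trajectories, to argue that generic control problems avoid Zeno behavior. They left open which problems are really free of it, and whether the co-state can blow up in finite time \cite[\S9.2, \S9.3]{COG}. Zeno motion was later found to be advantageous for the inelastic bouncing ball \cite{CO23,CO25}, and for affine hybrid systems that are Zeno under all small controls \cite{C24}. In those examples the uncontrolled system is already Zeno. This leaves the case most favorable to the argument of \cite{COG}, in which impacts are elastic and volume is preserved in the state-space itself.

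A heuristic calculation shows what goes wrong there. Take an elastic ball, $\ddot x=-g+u$, and discourage impacts by charging $\kappa v^2$ for each, as in \cite[\S8.1]{COG}. The amplitude $a=(\dot x^2+2gx)^{1/2}$ satisfies $\dot a=u\dot x/a$. During a short flight $\dot x/a$ sweeps $[-1,1]$ almost uniformly, so changing $a$ costs $\frac32\dot a^2$ per unit time. There are $g/(2a)$ impacts per unit time, and each costs $\kappa a^2$. The averaged cost is
\[
\int\Big(\frac32\dot a^2+\frac{\kappa g}{2}a\Big)dt,\qquad a\ge0 .
\]
On a long horizon its minimizers vanish in finite time, along $a=\kappa g(\tau-t)^2/12$. The number of impacts, $\int g/(2a)\,dt$, then diverges. The penalty that was meant to suppress impacts produces infinitely many.

The contribution of this work is to prove that this mechanism governs the exact minimizers of nonlinear systems in any dimension, and that it survives perturbation. A penalty is not essential, since a deviation of the reset from mirror reflection at order $v^\alpha$ can act in the same way. The two effects combine into one scalar, $\sigma=\kappa+p\cdot r$, evaluated along an extremal that slides on the wall. Suppose that this extremal is regular (Definition~\ref{def:regular}), that $\sigma>0$ and that $1<\alpha<3$. Then on a short horizon all nearby problems with airborne end-points have minimizers, and all of these are Zeno (Theorem~\ref{thm:stable}). We find the exact law of their impacts and show that normal co-states blow up (Theorem~\ref{thm:law}). The sign of $\sigma$ and the bound $\alpha<3$ are sharp (Theorem~\ref{thm:sharp}). Nothing here contradicts the measure-theoretic results of \cite{COG}, which count initial covectors and do not cover blow-up.

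The closest analogue in smooth control is the stability of Fuller's phenomenon, due to Kupka \cite{Kupka} and to Zelikin and Borisov \cite{ZB}. The inequality $\sigma>0$ plays the part of the strict Kelley condition. Fuller switchings accumulate geometrically, as do the impacts of the inelastic ball; see \cite{CGPT} for the role of such rates in regularization. Here the rate is polynomial, and for $\alpha=2$ it is $1/n$. The proofs combine three classical ideas: fields of extremals, averaging over fast oscillations \cite{SVM}, and the energy method for free boundaries \cite{ADS}. They do not use a maximum principle for Zeno trajectories.

The systems are defined in Section~\ref{sec:systems}, and the problem and main results are stated in Section~\ref{sec:problem}. Section~\ref{sec:averaging} develops the estimates. The main results are proved in Sections~\ref{sec:zeno} and~\ref{sec:sharp}. Section~\ref{sec:mech} treats generic resets and mechanical systems, and Section~\ref{sec:ball} gives a global result for the bouncing ball. Existence of minimizers is proved in Appendix~\ref{app:existence}. Throughout, smooth means $C^\infty$, and $c$, $C$ are positive constants that may change from line to line.

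\section{Elastic Hybrid Systems}\label{sec:systems}

\subsection{Normal Form}

The state is $w=(x,y,z)\in M=[0,\infty)\times\R\times\R^d$, with $d\ge0$. Here $x$ is the distance to the wall, $y$ is the normal velocity, and $z$ collects the other variables. The guard is $S=\{x=0,\ y<0\}$, and the control $u\in\R^{d'}$ is unconstrained.

\begin{definition}[Elastic Hybrid Control System]\label{def:system}
An elastic hybrid control system of order $\alpha>1$ consists of the dynamics
\begin{equation}\label{eq:flow}
\dot x=y,\qquad \dot y=f+b\cdot u,\qquad \dot z=F+Gu
\end{equation}
and the reset
\begin{equation}\label{eq:reset}
\Delta(0,-v,z)=(0,\ v+v^\alpha\rho,\ z+v^\alpha r),\qquad v>0 .
\end{equation}
The coefficients $f,b,F,G$ are smooth functions of $(t,w)$. The coefficients $\rho,r$ are smooth functions of $(t,v,z)$ for $v\ge0$, and $1+v^{\alpha-1}\rho>0$.
\end{definition}

Mirror reflection is the case $\rho=0$, $r=0$. In general the coefficient of restitution tends to one as $v\to0$. The order $\alpha=2$ arises from smoothness and conservation of volume.

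\begin{proposition}\label{prop:normal}
Consider a time-independent system \eqref{eq:flow} with a smooth reset $\Delta:S\to\{x=0,\ y>0\}$ that extends smoothly to $\{x=y=0\}$ as the identity. Suppose that the uncontrolled hybrid flow preserves a smooth volume form. Then near each point of $\{x=y=0\}$ a change of the coordinate $z$ puts the system in the form \eqref{eq:flow}, \eqref{eq:reset} with $\alpha=2$.
\end{proposition}

\begin{proof}
By Taylor's theorem, $y^+=-e(z)y+O(y^2)$ with $e\ge0$, and $z^+=z+r_1(z)y+O(y^2)$. Let $X$ be the drift and $\Omega$ the invariant volume form. Invariance implies that $\Delta$ preserves the restriction of $i_X\Omega$ to $\{x=0\}$; this is the energy condition of \cite{CB}. That restriction is a nowhere vanishing multiple of $y\,dy\wedge dz$. Comparing terms of first order in $y$ gives $e^2=1$. The coordinate $\tilde z=z+\frac12r_1(z)y$ then satisfies $\tilde z^+=\tilde z+O(y^2)$, and the dynamics remain control-affine.
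\end{proof}

\subsection{Arcs}

A trajectory has to be allowed to continue after its impacts accumulate. We use the usual notion from nonsmooth mechanics \cite{Moreau,Ballard}, in which the wall can push but cannot pull.

\begin{definition}[Arc]\label{def:arc}
Let $u\in L^2([s,t])$, and let $w:[s,t]\to M\setminus S$ be right-continuous and of bounded variation. The \emph{impacts} are the times $t_i\in(s,t]$ with $w(t_i^-)\in S$, and their \emph{speeds} are $v_i=-y(t_i^-)$. The \emph{contact set} $Z$ is the set of times at which $x=y=0$. The pair $(w,u)$ is an \emph{arc} if
\begin{enumerate}
\item $w$ is the sum of an absolutely continuous function and of jumps at the impacts, where $w(t_i)=\Delta(w(t_i^-))$;
\item \eqref{eq:flow} holds almost everywhere outside $Z$;
\item almost everywhere on $Z$, $\dot x=\dot y=0$, $\dot z=F+Gu$ and $f+b\cdot u\le0$.
\end{enumerate}
An arc is \emph{Zeno} if it has infinitely many impacts, and \emph{classical} if $Z=\emptyset$.
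\end{definition}

Every jump has $y^-<0<y^+$. Hence $Z$ is closed and $w$ is continuous at its points. Since $x\ge0$, every zero of $x$ in $(s,t]\setminus Z$ is an impact, and impacts can accumulate only at points of $Z$. In particular, classical arcs have finitely many impacts.

\begin{lemma}\label{lem:apriori}
Consider arcs on $[s,t]$ whose graphs lie in a fixed compact set, and put $\omega=\int_s^t|f+b\cdot u|$. Then
\begin{equation}\label{eq:sumv}
\sum v_i\le2\sup|y|+\omega .
\end{equation}
Moreover, there is $\varepsilon_0>0$, depending only on the system and the compact set, such that
\begin{equation}\label{eq:smally}
\varepsilon:=\min(|y(s)|,|y(t)|)+\omega\le\varepsilon_0\quad\Longrightarrow\quad\sup|y|\le2\varepsilon .
\end{equation}
\end{lemma}

\begin{proof}
Each jump of $y$ is at least $v_i$, which gives \eqref{eq:sumv}. The absolutely continuous part of $|y|$ has variation at most $\omega$, and the jumps of $|y|$ are $O(v_i^\alpha)$. On the compact set, incoming and outgoing speeds are comparable.

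Take a small $\varepsilon'>\varepsilon$. Start from the end-point at which $|y|$ is smaller, and follow the arc, forward or backward, until $|y|$ first reaches or jumps over $2\varepsilon'$. Up to and including that moment all speeds are at most $C\varepsilon'$. By \eqref{eq:sumv}, $|y|\le\varepsilon'+C(\varepsilon')^\alpha<2\varepsilon'$ there. So no such moment exists.
\end{proof}

\section{Problem Statement and Main Results}\label{sec:problem}

Let $\ell(t,w)\ge0$ and $\kappa(t,v,z)\ge0$ be smooth. The cost of an arc is \eqref{eq:cost}, with $\kappa$ evaluated just before each impact. By the \emph{data} we mean $(f,b,F,G,\rho,r,\ell,\kappa)$. Data are perturbed with $\alpha$ fixed and the sign conditions retained, in the topology of uniform convergence of derivatives on compact sets.

\begin{problem}[Fixed end-points]\label{prob}
Given $t_0<t_1$ and $w_0,w_1\in M\setminus S$, minimize $J$ over all arcs with $w(t_0)=w_0$ and $w(t_1)=w_1$.
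\end{problem}

A minimizer always means a global one. Every sub-arc of a minimizer solves Problem~\ref{prob} for its own end-points. The same holds for sub-arcs of minimizers of problems with a terminal cost.

A subscript $0$ on a coefficient denotes its value at $x=y=0$, or at $v=0$. Motion along the wall is an ordinary control problem with Hamiltonian
\[
H_0(t,z,p)=\ell_0+p\cdot F_0-\tfrac12|G_0^Tp|^2 .
\]
A \emph{contact extremal} is an integral curve $(\bar z,\bar p)$ of $H_0$, together with $x=y=0$ and the control $\bar u=-G_0^T\bar p$. Define the \emph{load} $\gamma$ and the \emph{impact price} $\sigma$ by
\begin{equation}\label{eq:gammasigma}
\gamma(t,z,p)=-f_0+b_0\cdot G_0^Tp,\qquad \sigma(t,z,p)=\kappa_0+p\cdot r_0 .
\end{equation}

\begin{definition}[Regular Point]\label{def:regular}
Let $(\bar z,\bar p)$ be the contact extremal through $(\tau,z_*,p_*)$, and write $\gamma_*,\sigma_*,b_*$ for the values of $\gamma,\sigma,b_0$ at this point. Along the extremal put
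\[
A=\partial_z(F_0+G_0u)\big|_{u=\bar u},\qquad B_0=G_0,\qquad B_{j+1}=\dot B_j-AB_j .
\]
The point is \emph{regular} if $\gamma_*>0$, $b_*\ne0$, and the columns of the matrices $B_j(\tau)$, $j\ge0$, span $\R^d$.
\end{definition}

Thus the wall carries a load, the control acts in the normal direction, and the linearized motion along the wall is controllable. Regularity is an open condition on the point and on the data.

\begin{theorem}[Stability of Zeno Minimizers]\label{thm:stable}
Let $1<\alpha<3$, and let $(\tau,z_*,p_*)$ be regular with $\sigma_*>0$. Let $\delta>0$ be sufficiently small, and put $t_0=\tau-\delta$, $t_1=\tau+\delta$. There are neighborhoods $\mathcal U_i$ of $(0,0,\bar z(t_i))$ in $M\setminus S$, and a neighborhood of the data, such that the following holds for all data in that neighborhood and all $w_i\in\mathcal U_i$.
\begin{enumerate}
\item The contact set of every minimizer is an interval $[\tau_-,\tau_+]\supset[\tau-\delta/2,\tau+\delta/2]$. On it the minimizer is a contact extremal, all of whose points are regular with $\sigma>0$.
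\item If $x>0$ at both end-points, then a minimizer exists and every minimizer is Zeno. Its impacts accumulate at $\tau_-$ from the left and at $\tau_+$ from the right, as described in Theorem~\ref{thm:law}.
\item If $x>0$ at both end-points, then the infimum of $J$ over classical arcs equals the minimum over all arcs. No arc with finitely many impacts attains it.
\end{enumerate}
\end{theorem}

By the third statement, the phenomenon is not caused by allowing contact in Definition~\ref{def:arc}. If only classical arcs are admitted, an open set of problems has no solution.

To describe the co-state, let
\[
H(t,w,P)=\min_u\Big[\ell+\tfrac12|u|^2+P_xy+P_y(f+b\cdot u)+P_z\cdot(F+Gu)\Big].
\]
A \emph{normal lift} of an arc is a curve $P(t)$ such that, wherever $x>0$, $(w,P)$ solves Hamilton's equations for $H$ and $u$ attains the minimum. We impose no jump rule, so this includes the normal lifts of the hybrid maximum principle.

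\begin{theorem}[Law of the Impacts]\label{thm:law}
Let $1<\alpha<3$. Suppose that a minimizer coincides with a contact extremal on $[\tau,\tau']$, where $t_0<\tau<\tau'$, and is not in contact throughout any interval $(\tau-\varepsilon,\tau)$. Suppose that the point of the extremal at time $\tau$ is regular with $\sigma_*>0$. Put
\[
\nu=|b_*|\sqrt{\sigma_*\gamma_*/3},\qquad \Lambda=(\alpha-1)\nu/\gamma_* .
\]
Then the impacts in a left neighborhood of $\tau$ form a sequence $t_n\nearrow\tau$, and
\begin{equation}\label{eq:law}
v_n\sim(\Lambda n)^{-\frac{2}{\alpha-1}},\qquad
\tau-t_n\sim\frac{2}{(3-\alpha)\nu}\,(\Lambda n)^{-\frac{3-\alpha}{\alpha-1}} .
\end{equation}
For every normal lift, the sequence $P(t_n^-)$ is unbounded. The same statements hold, with time reversed, where a minimizer takes off from a contact extremal.
\end{theorem}

For $\alpha=2$ the load drops out of the law for the times:
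\begin{equation}\label{eq:harmonic}
\tau-t_n\sim\frac{6}{\sigma_*|b_*|^2\,n},\qquad v_n\sim\frac{3\gamma_*}{\sigma_*|b_*|^2\,n^2}.
\end{equation}

\begin{theorem}[Sharpness]\label{thm:sharp}
Let $(\tau,z_*,p_*)$ be regular.
\begin{enumerate}
\item If $1<\alpha<3$ and $\sigma_*<0$, then its contact extremal is not a minimizer on any interval containing $\tau$ in its interior.
\item If $\alpha\ge3$ and $t_0<\tau<t_1$, then a minimizer that coincides with this contact extremal on a one-sided neighborhood of $\tau$ is in contact on a full neighborhood of $\tau$.
\end{enumerate}
\end{theorem}

\section{Averaging Near the Wall}\label{sec:averaging}

Fix a regular point $(\tau,z_*,p_*)$ and its contact extremal $\bar z$.

\subsection{Fields of Contact Extremals}

The method of characteristics gives a solution $V^p(t,z)$ of
\begin{equation}\label{eq:HJ}
V_t+H_0(t,z,V_z)=0,\qquad V(\tau,z)=p\cdot z,
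\end{equation}
which is smooth in $(t,z,p)$ near $(\tau,z_*,p_*)$. Put $u^p=-G_0^TV^p_z$ and $\gamma^p=\gamma(t,z,V_z^p)$. A \emph{$p$-arc} is a solution of $\dot z=F_0+G_0u^p$, with $x=y=0$ and control $u^p$. Each $p$-arc is a contact extremal. Near the base point it is an arc, because $\gamma^p>0$. The curve $\bar z$ is a $p_*$-arc.

\begin{lemma}\label{lem:bridge}
Let $s_*<t_*$ be close to $\tau$. Let $(s,z')$ and $(t,z'')$ be sufficiently close to $(s_*,\bar z(s_*))$ and $(t_*,\bar z(t_*))$. The position at time $t$ of the $p$-arc through $(s,z')$, as a function of $p$, is a diffeomorphism near $p_*$, and it takes the value $z''$ at some $\tilde p$. If $\zeta$ is a $p$-arc close to $\bar z$, with $p$ close to $p_*$, then
\begin{equation}\label{eq:bridge}
|\tilde p-p|\le L\big(|z'-\zeta(s)|+|z''-\zeta(t)|\big).
\end{equation}
The neighborhoods and the constant $L$ are uniform for $(s_*,t_*)$ in compact subsets of $\{s_*<t_*\}$, and for nearby data.
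\end{lemma}

\begin{proof}
By the implicit function theorem, it suffices to show that the differential in $p$ is injective along $\bar z$. Let $\hat A=A+G_0\,\partial_zu^{p_*}$ and $\pi=V_{zp}\,\delta p$. Differentiating \eqref{eq:HJ} in $p$ and $z$ gives $\dot\pi=-\hat A^T\pi$ and $\pi(\tau)=\delta p$. The variation of the arc satisfies $\delta\dot z=\hat A\,\delta z-G_0G_0^T\pi$ and $\delta z(s_*)=0$. Hence
\[
\pi(t_*)\cdot\delta z(t_*)=-\int_{s_*}^{t_*}|G_0^T\pi|^2dt .
\]
If $\delta z(t_*)=0$, then $G_0^T\pi=0$ on $[s_*,t_*]$, and so $\dot\pi=-A^T\pi$ there. Repeated differentiation gives $B_j^T\pi=0$ for all $j$. The rank condition holds near $\tau$, so $\pi=0$ and $\delta p=0$.
\end{proof}

We call the $\tilde p$-arc of this lemma a \emph{bridge}.

\subsection{The Excess Cost}

We now consider arcs and parameters for which $(t,w(t),p)$ stays in a small neighborhood $\N$ of $(\tau,0,0,z_*,p_*)$. The symbol $o(1)$ denotes a quantity that tends to zero as $\N$ shrinks, uniformly over all such arcs. When the data are perturbed, they are restricted to a neighborhood that shrinks with $\N$.

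Define
\[
\eta=u-u^p(t,z),\qquad a=\sqrt{y^2+2\gamma^p(t,z)\,x},\qquad \theta=y/a\in[-1,1],
\]
with $\theta=0$ on $Z=\{a=0\}$. We have $|y|\le a$, $x\le Ca^2$ and $|\dot z|\le C(1+|\eta|)$. Where $x>0$, the equations of motion therefore give
\begin{equation}\label{eq:aa}
\begin{aligned}
\dot y&=-\gamma^p+b_0\cdot\eta+O(a+a|\eta|),\\
\dot a&=\theta\,b_0\cdot\eta+O(a+a|\eta|),\\
a\dot\theta&=-\gamma^p+O(a+|\eta|).
\end{aligned}
\end{equation}
At an impact, $\theta$ jumps from $-1$ to $1$, and $a$ jumps from $v$ to $v+O(v^\alpha)$. If $\zeta$ is a $p$-arc that agrees with $z$ at $s$ or at $t$, Gronwall's inequality gives
\begin{equation}\label{eq:gronwall}
\sup_{[s,t]}|z-\zeta|\le C\Big(\int_s^t(|\eta|+a)+\sum v_i^\alpha\Big).
\end{equation}

Let $\chi(t,z)$ be the value at $x=y=0$ of $\partial_y[\ell+V^p_z\cdot(F+Gu^p)]$, and put $U=V^p-x\chi$. The \emph{excess} of an arc on $[s,t]$ is
\[
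E=J+U(t,w(t))-U(s,w(s)).
\]
It is additive under concatenation. For fixed end-points and fixed $p$, minimizing $J$ is the same as minimizing $E$.

By \eqref{eq:HJ}, $V^p_t+V^p_z\cdot(F_0+G_0u)+\ell_0+\frac12|u|^2=\frac12|\eta|^2$. Removing the subscripts $0$ adds $y\chi+O(a^2+a|\eta|)$, and the term $y\chi$ is cancelled by the derivative of $-x\chi$. At an impact, $U$ jumps by $v^\alpha V_z^p\cdot r+O(v^{2\alpha})$. Consequently
\begin{equation}\label{eq:excess}
E=\int_s^t\Big(\frac12|\eta|^2+O(a^2+a|\eta|)\Big)+\sum\big(\sigma_*+o(1)\big)v_i^\alpha .
\end{equation}
In particular, $p$-arcs have zero excess. A bridge has $a=0$ and $|\eta|\le C|\tilde p-p|$, so \eqref{eq:bridge} gives
\begin{equation}\label{eq:bridgecost}
E_{\rm bridge}\le CL^2\big(|z'-\zeta(s)|+|z''-\zeta(t)|\big)^2 .
\end{equation}

Everything so far holds for all $\alpha>1$. For the rest of this section let $1<\alpha<3$, and put
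\[
\beta=\frac{\alpha+1}{2},\qquad \mu=\frac{\alpha-1}{\beta}.
\]
Then $1<\beta<\min(\alpha,2)$, $\alpha-1=2(\beta-1)$, $0<\mu<1$ and $\beta(1-\mu)=2-\beta$. For an arc on $[s,t]$ let
\[
D=\int_s^t|\eta|^2,\qquad I=\int_s^ta^{\alpha-1},\qquad K=\sum v_i^\alpha,\qquad R=a(s)^\beta+a(t)^\beta .
\]
We write $X\approx Y$ if $X-Y=o(1)(D+I+K+R)$. The next lemma justifies the averaging of the introduction, with no assumption on the control or on the set of impacts.

\begin{lemma}\label{lem:average}
Every arc in $\N$ satisfies
\begin{align}
K&\approx\tfrac12\gamma_*I,\label{eq:A1}\\
\int_s^ta^{\alpha-1}\theta^2&\approx\tfrac13I,\label{eq:A2}\\
a(t)^\beta-a(s)^\beta&\approx\beta\int_s^ta^{\beta-1}\theta\,b_*\cdot\eta,\label{eq:A3}\\
E&\approx\tfrac12D+\tfrac12\sigma_*\gamma_*I.\label{eq:A4}
\end{align}
\end{lemma}

\begin{proof}
We have $2a^{\beta-1}|\eta|\le a^{\alpha-1}+|\eta|^2$. Since $1<\alpha<3$, each of
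\[
a^\alpha,\quad a^\beta,\quad a^2,\quad a^{\alpha-1}|\eta|,\quad a^\beta|\eta|,\quad a|\eta|
\]
is $o(1)(a^{\alpha-1}+|\eta|^2)$. Thus \eqref{eq:aa} gives the following table. Derivatives are stated up to $o(1)(a^{\alpha-1}+|\eta|^2)$, and jumps up to $o(1)v^\alpha$.
\[
\begin{array}{c|c|c}
\text{function}&\text{derivative where }x>0&\text{jump at an impact}\\ \hline
a^\alpha\theta&-\gamma_*a^{\alpha-1}&2v^\alpha\\
a^\alpha(\theta^3-\theta)&-\gamma_*a^{\alpha-1}(3\theta^2-1)&0\\
a^\beta&\beta a^{\beta-1}\theta\,b_*\cdot\eta&0
\end{array}
\]
Integrate each row over a compact subinterval of a component of $[s,t]\setminus Z$. Such a subinterval contains finitely many impacts. Exhaust the component, and then sum over all components. This is legitimate because $D$, $I$ and $K$ are finite. The three functions tend to zero at points of $Z$, so the only boundary terms left are those at $s$ and $t$. In the first two rows they are $o(1)R$, because $\alpha>\beta$. This proves \eqref{eq:A1}--\eqref{eq:A3}. Finally, \eqref{eq:A4} follows from \eqref{eq:excess} and \eqref{eq:A1}.
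\end{proof}

By \eqref{eq:A1}, $K\le CI+o(1)(D+R)$. So $K$ may be omitted from the error terms.

\subsection{Landing and Take-Off}

\begin{lemma}\label{lem:land}
Fix $k>0$ and put
\[
\Phi(k)=\frac1{2\beta}\Big(k+\frac{3\sigma_*\gamma_*}{k|b_*|^2}\Big).
\]
Let $(s,w(s),p)$ be sufficiently close to the base point, and let $\zeta$ be the $p$-arc through $(s,z(s))$. There is an arc from $w(s)$ that reaches contact at a time $s'\le s+Ca(s)^{2-\beta}$ and satisfies
\[
a\le2a(s),\qquad |z(s')-\zeta(s')|\le Ca(s),\qquad E=\big(\Phi(k)+o(1)\big)a(s)^\beta .
\]
There is also an arc that starts in contact at a time $s'\ge s-Ca(s)^{2-\beta}$, ends at $w(s)$, and satisfies the same estimates.
\end{lemma}

\begin{proof}
We may assume $a(s)>0$. Use the feedback $\eta=-ka^{\beta-1}\theta\,b_*$, which is smooth where $a>0$. While $a$ is bounded below, impacts are transverse and uniformly separated in time. So the solution continues until it leaves $\N$ or $\inf a=0$.

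On any interval $[s_1,s_2]$ of its life we have $D\le CI$. Hence \eqref{eq:A2} and \eqref{eq:A3} give
\begin{equation}\label{eq:descent}
a(s_1)^\beta-a(s_2)^\beta=\tfrac13\beta k|b_*|^2I+o(1)(I+R).
\end{equation}
For small $\N$ it follows that $a(s_2)\le2a(s_1)$ and $I\le Ca(s_1)^\beta$. Fix $s_2$ and regard $I$ as a function of $s_1$. It is positive for $s_1<s_2$, and $-I'=a^{\alpha-1}\ge cI^\mu$. Integration gives
\[
s_2-s\le CI(s)^{1-\mu}\le Ca(s)^{2-\beta}.
\]
So the solution does not leave $\N$ if it starts close enough to the base point, and it ends at a time $s'$ as claimed. Since $\inf a=0$ and $a(s_2)\le2a(s_1)$, we have $a\to0$ at $s'$. By \eqref{eq:sumv} the solution has bounded variation, and it extends to an arc on $[s,s']$.

On this arc, $\int(|\eta|+a)\le Ca(s)^{\beta-1}a(s)^{2-\beta}$ and $K\le Ca(s)^\beta$. The bound on $z$ follows from \eqref{eq:gronwall}. By \eqref{eq:descent} and \eqref{eq:A2},
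\[
I=\frac{3+o(1)}{\beta k|b_*|^2}\,a(s)^\beta,\qquad D\approx\tfrac13k^2|b_*|^2I .
\]
The formula for $E$ now follows from \eqref{eq:A4}.

For the second arc, note that $(v,z)\mapsto(y^+,z^+)$ is $C^1$ up to $v=0$. It fixes $\{v=0\}$ pointwise and its differential there is the identity. So the reset is locally invertible, and the system with $\eta=+ka^{\beta-1}\theta\,b_*$ can be solved backward in time. The argument above applies with the two ends of each interval exchanged.
\end{proof}

If $\sigma_*>0$, then $\Phi$ is smallest at $k_*=\sqrt{3\sigma_*\gamma_*}/|b_*|$, and
\begin{equation}\label{eq:kstar}
\Phi(k_*)=k_*/\beta,\qquad \tfrac13k_*^2|b_*|^2=\sigma_*\gamma_*,\qquad \tfrac13k_*|b_*|^2=\nu .
\end{equation}

\section{Zeno Executions}\label{sec:zeno}

\subsection{The Law of the Impacts}

\begin{proof}[Proof of Theorem~\ref{thm:law}]
Take the point of the extremal at time $\tau$ as the base point, and take $p=p_*$. Fix $t_*\in(\tau,\tau']$ close to $\tau$. The minimizer has zero excess on $[\tau,t_*]$. Let $E,D,I,K$ refer to the minimizer on $[s,\tau]$, so that $R=a(s)^\beta$. The arc is continuous at $\tau$, so every $o(1)$ below tends to zero as $s\nearrow\tau$.

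\emph{Step 1: comparison.} By \eqref{eq:gronwall} and the Cauchy--Schwarz inequality,
\[
|z(s)-\bar z(s)|^2\le C\big((\tau-s)(D+I)+K^2\big)=o(1)(D+I+K).
\]
Land from $w(s)$ by Lemma~\ref{lem:land} with $k=k_*$, and then take a bridge to $\bar z(t_*)$. Optimality, \eqref{eq:bridgecost} and $a(s)^2=o(1)R$ give
\begin{equation}\label{eq:upper}
E\le\frac{k_*}{\beta}a(s)^\beta+o(1)(D+I+K+R).
\end{equation}
Together with \eqref{eq:A4} and \eqref{eq:A1}, this yields
\begin{equation}\label{eq:DIK}
D+I+K\le Ca(s)^\beta .
\end{equation}
If $a(s)=0$ for some $s$ close to $\tau$, then $I=0$ and $[s,\tau]\subset Z$, contrary to the hypothesis. So $a>0$ on a left neighborhood of $\tau$.

\emph{Step 2: the amplitude.} Let $Q=\int_s^\tau|\eta+k_*a^{\beta-1}\theta\,b_*|^2$. Expand the square and use Lemma~\ref{lem:average} and \eqref{eq:kstar}:
\[
\frac Q2\approx\frac D2-\frac{k_*}{\beta}a(s)^\beta+\frac{\sigma_*\gamma_*}{2}I\approx E-\frac{k_*}{\beta}a(s)^\beta .
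\]
By \eqref{eq:upper} and \eqref{eq:DIK}, $Q=o(1)a(s)^\beta$. In \eqref{eq:A3} we may therefore replace $\eta$ by $-k_*a^{\beta-1}\theta\,b_*$, with an error $O(\sqrt{IQ})=o(1)a(s)^\beta$. With \eqref{eq:A2} this gives $a(s)^\beta\sim\beta\nu I(s)$. Thus $-I'(s)=a(s)^{\alpha-1}\sim(\beta\nu I(s))^\mu$ almost everywhere, and $I(\tau)=0$. Integrating $(I^{1-\mu})'$, we obtain
\begin{equation}\label{eq:amplitude}
a(s)^{2-\beta}\sim(2-\beta)\,\nu\,(\tau-s).
\end{equation}

\emph{Step 3: single flights.} Put $\lambda=a(s)$. By \eqref{eq:amplitude}, $\lambda=o(\tau-s)$, and $a=(1+o(1))\lambda$ on $[s,s+3\lambda/\gamma_*]$. By \eqref{eq:DIK}, the integral of $|\eta|$ over this interval is at most $C\lambda^{(1+\beta)/2}=o(\lambda)$. Until the next impact, \eqref{eq:aa} gives on this interval
\[
y(t)=y(s)-\gamma_*(t-s)+o(\lambda).
\]
Since $|y|\le a$, an impact must occur in the interval. So the impacts form an infinite sequence $t_n\nearrow\tau$. If $s=t_n$, then $y(s)=\lambda$, and at the next impact $y^-=-(1+o(1))\lambda$. Hence
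\begin{equation}\label{eq:flight}
t_{n+1}-t_n\sim2v_n/\gamma_* .
\end{equation}

Put $d_n=(2-\beta)\nu(\tau-t_n)$ and $q=1/(2-\beta)>1$. Then $v_n\sim d_n^q$, and $d_n-d_{n+1}\sim2\nu d_n^q/(q\gamma_*)$. Therefore
\[
d_{n+1}^{1-q}-d_n^{1-q}\longrightarrow\frac{2\nu(q-1)}{q\gamma_*}=\Lambda .
\]
It follows that $v_n^{1-\beta}\sim d_n^{1-q}\sim\Lambda n$, which is \eqref{eq:law}.

\emph{Step 4: the co-state.} Suppose that $P(t_n^-)$ is bounded for some normal lift. The flight times tend to zero, so for large $n$ Hamilton's equations bound $(w,P)$ and its derivative on $(t_n,t_{n+1})$, uniformly in $n$. Thus $\eta$ is bounded and $b_0\cdot\eta$ is Lipschitz on these intervals, with uniform constants. The integral of $y$ over a flight is zero. By \eqref{eq:aa} and \eqref{eq:flight}, the change of $a^2$ over the flight is then
\[
2\int_{t_n}^{t_{n+1}}y\,b_0\cdot\eta\,dt+O(v_n^3)=O(v_n^3).
\]
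Hence $|v_{n+1}-v_n|\le C(v_n^2+v_n^\alpha)=o(v_n^\beta)$, and $v_{n+1}^{1-\beta}-v_n^{1-\beta}\to0$. This contradicts $v_n^{1-\beta}\sim\Lambda n$.

At a take-off the proof is the same. One uses the second arc of Lemma~\ref{lem:land} and replaces $k_*$ by $-k_*$ in $Q$.
\end{proof}

\subsection{Stability}

It remains to show that contact is forced. The main point is that a minimizer which stays near the wall for some time must lie exactly on it.

\begin{proof}[Proof of Theorem~\ref{thm:stable}]
First fix $\N$ so small that the error terms in Lemmas~\ref{lem:average} and~\ref{lem:land} (with $k=k_*$) can be absorbed below. Next fix a small $\delta$. The neighborhoods $\mathcal U_i$, and that of the data, are chosen last.

\emph{Step 1: localization and existence.} A landing, a bridge and a take-off join $w_0$ to $w_1$. As the neighborhoods shrink, the cost of this arc tends to the cost of $\bar z$ on $[t_0,t_1]$. So the infimum is less than $C\delta$, with $C$ independent of $\delta$.

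Since $\ell,\kappa\ge0$, any arc with $J\le C\delta$ has $\int|u|\le C\delta$. Up to and including its first exit from the unit ball around $(0,0,z_*)$, such an arc lies in a fixed compact set. Lemma~\ref{lem:apriori} gives $\sup|y|+\sum v_i\le C\delta$ on that part, and hence $x+|z-z_*|\le C\delta$. For small $\delta$ there is thus no exit, and the arc lies well inside $\N$. If $x>0$ at both end-points, Proposition~\ref{prop:existence} provides a minimizer.

\emph{Step 2: an inequality between two times.} Take any minimizer, and let
\[
t_0\le s\le\tau-\delta/2,\qquad \tau+\delta/2\le t\le t_1 .
\]
Suppose that $w(s)$ and $w(t)$ are sufficiently close to $(0,0,\bar z(s))$ and $(0,0,\bar z(t))$. The required closeness depends on $\delta$, but not on $s$ and $t$. By Lemma~\ref{lem:bridge}, choose $p$ so that a $p$-arc joins $z(s)$ to $z(t)$. A landing, a bridge and a take-off join $w(s)$ to $w(t)$ with excess at most
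\[
CR+CL^2\big(a(s)^2+a(t)^2\big)\le CR .
\]
The excess of the minimizer on $[s,t]$ is no larger. By \eqref{eq:A4} and \eqref{eq:A1},
\begin{equation}\label{eq:twopoint}
D+I+K\le C\big(a(s)^\beta+a(t)^\beta\big).
\end{equation}

Apply this first to $[t_0,t_1]$. As the neighborhoods shrink, $D+I+K$ tends to zero. So does $\sup a$, by \eqref{eq:A3} applied on the intervals $[t_0,t']$. So does $\sup|z-\bar z|$, by \eqref{eq:gronwall}. The closeness assumption therefore holds along the whole minimizer, and \eqref{eq:twopoint} is valid for all $s,t$ in the stated ranges.

\emph{Step 3: contact.} The parameter $p$ depends on $s$ and $t$, but $a$ is uniformly comparable to $\tilde a=(x+y^2)^{1/2}$, which does not. Put
\[
e(h)=\int_{t_0+h}^{t_1-h}\tilde a^{\alpha-1}dt,\qquad 0\le h\le\delta/2 .
\]
By \eqref{eq:twopoint}, $e\le C(-e')^{1/\mu}$ almost everywhere. Thus $(e^{1-\mu})'\le-c$ as long as $e>0$. For small neighborhoods we have $e(0)^{1-\mu}<c\delta/2$, and so $e(\delta/2)=0$. Hence $[\tau-\delta/2,\tau+\delta/2]\subset Z$.

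Now apply \eqref{eq:twopoint} with $s=\tau_-:=\min Z$ and $t=\tau_+:=\max Z$. It gives $D=I=0$. So $Z=[\tau_-,\tau_+]$, and on this interval the minimizer is a $p_0$-arc for some $p_0$ near $p_*$. Its points are regular with $\sigma>0$, because these conditions are open. This proves statement~1. If $x>0$ at both end-points, then $t_0<\tau_-<\tau_+<t_1$, and Theorem~\ref{thm:law} applies at both junctions. This proves statement~2.

\emph{Step 4: approximation by classical arcs.} Let $s=t_n$ be an impact of the landing, with speed $v_n$. The speeds in the take-off tend to zero at $\tau_+$, and the ratio of consecutive ones tends to one. So we can choose an impact $t>\tau_+$ with speed $v'\sim v_n$, and $t\to\tau_+$ as $n\to\infty$. Divide $[s,t]$ into equal steps of length $h\sim v_n$, with nodes $s_i$. For $p$ in a small closed ball around $p_0$, let $\zeta^p$ be the $p$-arc through $(\tau_-,z(\tau_-))$, and let $\Gamma^p$ be the load along it.

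We build an arc from $w(s)$ with an impact at each node. On the $i$th step let
\[
x(s_i+\xi)=\frac{\xi(h-\xi)\big(c_0(h-\xi)+c_1\xi\big)}{h^2},\qquad0\le\xi\le h .
\]
Here $c_0>0$ is the outgoing speed produced by the impact at $s_i$. The arrival speed is $c_1=\frac12h\Gamma^p(s_{i+1})$, except on the last step, where $c_1=v'$. This cubic is positive between the nodes. It is realized by the control
\[
u=u^p+(\ddot x-f-b\cdot u^p)\,b/|b|^2 .
\]

On the first and last steps $\ddot x$ is bounded. On all others $c_0=\frac12h\Gamma^p(s_i)+O(h^\alpha)$, so $\ddot x=-\Gamma^p+O(h+h^{\alpha-1})$ and
\[
|\eta|\le C\big(|z-\zeta^p|+h+h^{\alpha-1}\big).
\]
Also $a=O(h)$ and $\sum v_i^\alpha=O(h^{\alpha-1})$. By Gronwall's inequality, $z-\zeta^p\to0$ uniformly and $\eta\to0$ in $L^2$ as $n\to\infty$, both uniformly in $p$.

The value $z(t^-)$ of the new arc is continuous in $p$. It converges uniformly to $\zeta^p(\tau_+)$, which is a local diffeomorphism in $p$ by Lemma~\ref{lem:bridge}. The value $z(t^-)$ of the minimizer tends to $\zeta^{p_0}(\tau_+)$. By the stability of the Brouwer degree, the two values agree at some $p_n\to p_0$.

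Replace the minimizer on $[s,t]$ by the arc with parameter $p_n$. The result is a classical arc from $w_0$ to $w_1$. The costs of the removed piece and of the inserted piece both tend to the cost of the $p_0$-arc on $[\tau_-,\tau_+]$. So the infimum over classical arcs equals the minimum. By statement~2, no arc with finitely many impacts attains it.
\end{proof}

\section{Sharpness}\label{sec:sharp}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Take $p=p_*$.

1. Since $\sigma_*<0$, there is $k>0$ with $\Phi(k)<0$. Consider the state $(x,0,z_*)$ at time $\tau$ with a small amplitude $a=\lambda$. Attach both arcs of Lemma~\ref{lem:land} to it. Join their ends by bridges to $\bar z$ at two fixed times, one on each side of $\tau$. The total excess is $2(\Phi(k)+o(1))\lambda^\beta+O(\lambda^2)$, which is negative for small $\lambda$. The contact extremal has zero excess, so it is not a minimizer.

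2. Suppose that the minimizer coincides with the extremal on $[\tau,t_*]$, with $t_*$ close to $\tau$. The other case is symmetric. Suppose, for a contradiction, that $\lambda=\sup_{[s,\tau]}a$ is positive for every $s<\tau$ close to $\tau$. Then $\lambda\to0$ as $s\nearrow\tau$. By \eqref{eq:sumv} and $\alpha\ge3$, an arc in $\N$ with $a\le3\lambda$ and with $\int|u|$ bounded satisfies
\begin{equation}\label{eq:Ksmall}
\sum v_i^\alpha\le C\lambda^2 .
\end{equation}

To obtain a competitor, land from $w(s)$ with the feedback $\eta=-k\lambda\theta\,b_*$. Put
\[
\psi=a-\frac{k\lambda|b_*|^2}{3\gamma_*}\,a(\theta^3-\theta).
\]
If $k\lambda\le1$, then \eqref{eq:aa} gives
\[
\dot\psi=-k\lambda\big(\tfrac13|b_*|^2+o(1)+O(k\lambda)\big)+O(a),
\]
with constants independent of $k$. The jumps of $\psi$ are $O(v^\alpha)$. Choose $\N$ small, then $k$ large, and then $\lambda$ small. As long as $a\le3\lambda$, we have $\dot\psi\le-k\lambda|b_*|^2/6$, and the jumps add up to $O(\lambda^2)$ by \eqref{eq:Ksmall}. So $a$ stays below $2\lambda$, and the solution lives for a time at most $12/(k|b_*|^2)$. For large $k$ it stays in $\N$ and ends before $(\tau+t_*)/2$. It has bounded variation and can only end when $\inf a=0$, so it ends in contact.

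Follow this arc by a bridge to $\bar z(t_*)$. By \eqref{eq:gronwall}, \eqref{eq:excess} and \eqref{eq:bridgecost}, the competitor has excess at most $C\lambda^2+C|z(s)-\bar z(s)|^2$. Let $D$ and $E$ refer to the minimizer on $[s,\tau]$. Using \eqref{eq:excess}, \eqref{eq:gronwall} and \eqref{eq:Ksmall} for the minimizer, we get
\[
\tfrac14D-C\lambda^2\le E\le C\lambda^2+C(\tau-s)D .
\]
Hence $D\le C\lambda^2$. On the other hand, $a$ vanishes at the right end of each component of $[s,\tau]\setminus Z$. So \eqref{eq:aa} gives
\[
\lambda\le C\Big(\int_s^\tau(|\eta|+a)+\sum v_i^\alpha\Big)\le C\lambda\big(\sqrt{\tau-s}+\lambda\big).
\]
This is impossible for $s$ close to $\tau$.
\end{proof}

\section{Generic Resets and Mechanical Systems}\label{sec:mech}

At a loaded and controllable point of the wall, the hypothesis $\sigma>0$ can be met unless the leading coefficients of both the impact cost and the tangential reset vanish.

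\begin{corollary}\label{cor:generic}
Let $1<\alpha<3$, let $(\tau,z_*,0)$ be regular, and suppose that $(\kappa_0,r_0)\ne(0,0)$ at $(\tau,z_*)$. Then on every sufficiently short horizon centered at $\tau$ there is a non-empty open set of end-points for which minimizers exist and are all Zeno. This persists under small perturbations of the data.
\end{corollary}

\begin{proof}
If $\kappa_0>0$, take $p_*=0$. Otherwise take $p_*=\varepsilon r_0$, with $\varepsilon>0$ so small that the point is still regular. In both cases $\sigma_*>0$, and Theorem~\ref{thm:stable} applies.
\end{proof}

The condition $(\kappa_0,r_0)\ne(0,0)$ at a given point is open and dense among the data. By Proposition~\ref{prop:normal}, the order $\alpha=2$ covers smooth volume-preserving resets of the kind considered there. The next example has no impact cost.

\begin{example}
Let $\ddot x=-1+u_1$, $\dot z=u_2$ and $\Delta(0,-v,z)=(0,v,z+v^2)$, with cost $\frac12\int|u|^2$. The uncontrolled system preserves the volume $dx\wedge dy\wedge dz$ and the energy $\frac12y^2+x$, and it has no Zeno trajectories. The contact extremals are $\dot z=-p$ with $p$ constant. They are all regular, and $\sigma=p$. Sliding with increasing $z$ is therefore never optimal. Near a short extremal with decreasing $z$, every minimizer with airborne end-points is Zeno.
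\end{example}

The proofs use the coordinates only near the base point. Elsewhere they need only $\ell,\kappa\ge0$. They therefore apply on manifolds.

\begin{corollary}\label{cor:mech}
Consider a fully actuated system $\nabla_{\dot q}\dot q=X(t,q,\dot q)+u$ on a Riemannian manifold with smooth boundary, with specular reflection. Let the cost be \eqref{eq:cost}, with $\kappa>0$ and $1<\alpha<3$. Suppose that at some time $\tau$, and at some state tangent to the boundary, the distance to the boundary has negative second derivative along the uncontrolled vector field. Then the conclusions of Theorem~\ref{thm:stable} hold for every contact extremal through that state.
\end{corollary}

\begin{proof}
Use Fermi coordinates $(x,\xi)$ and put $z=(\xi,\dot\xi)$. Express $u$ in an orthonormal frame whose first vector is $\partial_x$. Then $\rho=0$, $r=0$, $b=(1,0,\dots,0)$, and the first column of $G$ vanishes. So $\gamma=-f_0>0$ and $\sigma=\kappa_0>0$ for every $p$. The columns of $B_0$ and $B_1$ span $\R^d$.
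\end{proof}

This applies, for instance, to a Euclidean billiard without gravity, at any point of positive curvature of the table and any non-zero tangential velocity.

\section{Example: Bouncing Ball}\label{sec:ball}

Consider a ball of mass $m$ above a fixed table, with elastic impacts:
\begin{equation}\label{eq:ball}
\dot x=y,\qquad \dot y=-g+u/m,\qquad y^+=-y^-,\qquad J=\int_0^T\frac12u^2dt+\kappa\sum v_i^\alpha .
\end{equation}
Here the end-points need not be close to the table.

\begin{theorem}\label{thm:ball}
Let $g,m,\kappa>0$ and $1<\alpha<3$, and fix any two end-points with $x>0$. For all sufficiently large $T$, problem \eqref{eq:ball} has a minimizer. The contact set of every minimizer is an interval $[\tau_-,\tau_+]$ with $0<\tau_-<\tau_+<T$. Infinitely many impacts accumulate at each end of it, according to \eqref{eq:law} with $\gamma_*=g$, $\sigma_*=\kappa$ and $b_*=1/m$.
\end{theorem}

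\begin{proof}
For small $h$, the curve $x(t)=(1-t/h)^2\big(x_0+(y_0+2x_0/h)t\big)$ is positive on $[0,h)$ and brings $(x_0,y_0)$ to rest. The final state is reached from rest in the same way, and resting is free. So the infimum is less than a constant $C_0$ that does not depend on large $T$.

On an arc with $J\le C_0$, all impact speeds are bounded. During a flight that begins at time $s$,
\[
x(s+h)\le C(1+h+h^{3/2})-\tfrac12gh^2 .
\]
So flights last at most a time $L_0$ independent of $T$, and such arcs stay in a compact set. Proposition~\ref{prop:existence} gives a minimizer.

Take $\delta$ from Theorem~\ref{thm:stable}, applied to the resting ball with $d=0$. The system is time-independent, so the same $\delta$ and the same neighborhoods serve at all times. Let $\varepsilon>0$. For large $T$, every minimizer has cost less than $\varepsilon$ on some interval of length $L_0+1+2\delta$. This interval contains a subinterval $[s,s+2\delta]$, with $s$ in its interior, such that $x(s)=0$. Then $\kappa\,y(s)^\alpha<\varepsilon$. The amplitude $a=(y^2+2gx)^{1/2}$ is continuous and satisfies $|\dot a|\le|u|/m$. So for small $\varepsilon$, both $w(s)$ and $w(s+2\delta)$ lie in the neighborhoods of Theorem~\ref{thm:stable}. By its first statement, $Z$ contains an interval.

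Let $\tau_-=\min Z$ and $\tau_+=\max Z$. Resting between these times is free, so $u=0$ and $a=0$ there. The end-points are airborne, so $0<\tau_-<\tau_+<T$. Theorem~\ref{thm:law} now applies at both junctions.
\end{proof}

The same argument gives a Zeno landing for every minimizer of a long-horizon problem that starts with $x>0$ and has a non-negative terminal cost.

The penalty in \cite[\S8.1]{COG} is the square of the jump in momentum. This is the case $\alpha=2$, $\kappa=4m^2$, so $\sigma_*|b_*|^2=4$. By \eqref{eq:harmonic},
\[
\tau_--t_n\sim\frac{3}{2n},\qquad v_n\sim\frac{3g}{4n^2}.
\]
The law for the times depends on neither the mass, nor gravity, nor the end-points. On each flight the optimal control is affine in time, so a normal lift exists. By Theorem~\ref{thm:law} it is unbounded. Finite-time blow-up of the co-state, raised as a possibility in \cite[\S9.3]{COG}, thus occurs along the minimizers of this problem. We have not estimated how large $T$ must be, and make no claim about the horizon used in the numerical experiment of \cite{COG}.

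If the table oscillates with height $A\sin\omega t$, then the load in coordinates relative to the table is $g-A\omega^2\sin\omega t$. Theorem~\ref{thm:stable} applies at every time at which this is positive. With the same penalty, the law for the times is again $3/(2n)$.

\section{Conclusions}

Elastic impacts, an invariant volume and a strictly convex control cost do not together prevent Zeno minimizers. Near a regular contact extremal, and for $1<\alpha<3$, a positive value of $\sigma=\kappa_0+p\cdot r_0$ forces them on an open set of problems. A negative value makes contact non-optimal. Three questions are left open.

\subsection{Degenerate Contact}
The results say nothing about points where the load or the normal actuation vanishes, nor, for $1<\alpha<3$, about points where $\sigma$ vanishes. For $\alpha\ge3$, Theorem~\ref{thm:sharp} excludes junctions with regular contact extremals, but not every possible accumulation of impacts.

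\subsection{Stronger Penalties}
For $\alpha\le1$ the control suggested by the averaged problem is no longer small compared with the load. Lemma~\ref{lem:average} then does not apply, and a different method is needed.

\subsection{Several Walls}
At a corner there are several amplitudes, and their bounces can resonate. It is not clear what replaces the scalar $\sigma$ there.

\appendix
\section{Existence of Minimizers}\label{app:existence}

\begin{proposition}\label{prop:existence}
Suppose that $x>0$ at both end-points, and that Problem~\ref{prob} has a minimizing sequence whose states stay in a compact set. Then it has a minimizer.
\end{proposition}

\begin{proof}
Let $(w_j,u_j)$ be the sequence. The controls are bounded in $L^2$, so the quantity $\omega$ of Lemma~\ref{lem:apriori} is at most $C\sqrt{t-s}$, uniformly in $j$. By \eqref{eq:sumv}, the $w_j$ have uniformly bounded variation.

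By Helly's theorem we may assume that $u_j\rightharpoonup u$ in $L^2$, that $x_j\to x$ uniformly, and that $w_j\to w$ outside a countable set, with $w$ right-continuous and of bounded variation. Near $t_0$ and $t_1$ the $x_j$ are bounded away from zero. Convergence is uniform there, so $w$ has the right end-points. The right-hand sides of \eqref{eq:flow} converge weakly in $L^2$. The measures $dy_j-(f+b\cdot u_j)\,dt$ are non-negative and carried by $\{x_j=0\}$. Hence
\[
\dot x=y,\qquad dy=(f+b\cdot u)\,dt+\varrho,
\]
where $\varrho\ge0$ is a finite measure carried by $\{x=0\}$.

\emph{The reset.} Let $x(\tau)=0$, so that $y(\tau^-)\le0\le y(\tau)$. Take points of convergence $s<\tau<t$ close to $\tau$. If one of $y(\tau^-)$ and $y(\tau)$ vanishes, then \eqref{eq:smally} shows that $\limsup_j\sup_{[s,t]}|y_j|\to0$ as $s,t\to\tau$. In that case both vanish.

Otherwise $y_j(s)<0<y_j(t)$ for large $j$, with both values bounded away from zero. Since $\omega$ is small, $w_j$ has exactly one impact in $(s,t]$. The states before and after it tend to $w(\tau^-)$ and $w(\tau)$, as one sees by letting $j\to\infty$ and then $s,t\to\tau$. So $w(\tau)=\Delta(w(\tau^-))$.

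\emph{The sums over impacts.} Given $\varepsilon>0$, cover the compact set $\{x=0\}$ by finitely many such intervals. Choose those of the first kind so that $|y_j|<\varepsilon$ on them for large $j$. Then finitely many impacts of $w_j$ converge to impacts of $w$, and all other impacts of $w_j$ and of $w$ have speed at most $\varepsilon$. The sums of the speeds are bounded, so these other impacts contribute at most $C\varepsilon^{\alpha-1}$ to $z$ and to the cost. The equation for $z$ and the impact cost therefore pass to the limit.

\emph{The contact set.} The set $\{x=0\}$ consists of the impacts and of the closed set $Z$, at whose points $y$ is continuous and zero. The measure $dy$ vanishes on every interval with both ends in $Z$. This includes the gaps of $Z$. By subtraction, the restriction of $dy$ to $Z$ is zero. So $\varrho=-(f+b\cdot u)\,dt$ on $Z$, and $f+b\cdot u\le0$ almost everywhere there.

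Thus $(w,u)$ is an arc. The integrals of $\ell$ converge, and $\int|u|^2$ is weakly lower semicontinuous. So $(w,u)$ is a minimizer.
\end{proof}

\end{document}
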